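# Maximally Frequent Ordered Tree Patterns in Uniformly Random Trees: A Square-Root Threshold for Spurious Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large maximally frequent ordered wildcard tree patterns are when the data are pure noise, namely $m$ independent uniformly random ordered trees with $n$ vertices. No fixed pattern much larger than $\sqrt n$ is likely to match such a tree. First we show that if $m/\sqrt n\to\infty$, the frequencies of all patterns are uniformly close to their matching probabilities. Then we show that the exponent $1/2$ in this sample size is optimal. If $m\le n^a$ with $0\le a<1/2$, then with high probability a pattern with at least $n^{1/2+(1-2a)^2/20}$ vertices matches all the trees. If $m=n^{o(1)}$, there is such a pattern with at least $n^{\ln 2-o(1)}$ vertices. Finally we show that the largest pattern common to a fixed number $r\ge2$ of random trees has $n^{\beta_r+o(1)}$ vertices, for a constant $\beta_r\in[\ln 2,1)$.

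**Keywords:** ordered tree pattern, random tree, sample size, topological minor

## 1. Introduction

A pattern mined from tree structured data is informative only if chance would not have produced an equally good one. To interpret the output of a mining algorithm, one therefore needs to know what it returns on noise.

Miyahara, Suzuki, Shoudai, Uchida and Kuboyama [12] introduced *wildcard tree patterns*, whose variables stand for arbitrary trees and which must match a data tree as a whole. They proposed the number of vertices, or *tree-size*, as a measure of how meaningful a maximally frequent pattern is. They proved that maximizing it is NP-hard, and they gave an algorithm listing all maximally frequent patterns.

In this paper, we study the maximum tree-size $M_\sigma$ of a maximally $\sigma$-frequent pattern when the data are $m$ independent uniformly random ordered trees with $n$ vertices. The threshold $\sigma\in(0,1]$ is fixed and $n\to\infty$.

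Among patterns of a given size, a path of variables turns out to be the most likely to match a random tree. The height of such a tree is of order $\sqrt n$. One might thus expect the exponent of $M_\sigma$ to approach $1/2$ as soon as $m$ is a large constant. We show that this happens only when $m$ reaches $n^{1/2-o(1)}$. The following statements hold with probability tending to 1.

| Number of trees | Maximum tree-size | Theorem |
|---|---|---|
| $m$ fixed, $r=\lceil\sigma m\rceil\ge2$ | $M_\sigma=n^{\beta_r+o(1)}$, where $\ln2\le\beta_r<1$ | 4, 5 |
| $m=n^{o(1)}$ | $M_\sigma\ge n^{\ln2-o(1)}$, where $\ln 2=0.693\ldots$ | 3 |
| $m=\lfloor n^a\rfloor$, $0\le a<1/2$ | $n^{1/2+(1-2a)^2/20}\le M_\sigma=O(n^{1-a})$ | 1, 3 |
| $m/\sqrt n\to\infty$, $\sigma<1$ | $M_\sigma=(x_\sigma+o(1))\sqrt n$, with $x_\sigma$ explicit | 1 |

In the first three rows, every pattern of maximum tree-size is spurious: it matches a fresh tree with probability at most $\exp(-n^{\Omega(1)})$. In the last row, all frequencies are simultaneously accurate. We do not determine $\beta_r$, or the exact exponent in the third row.

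We next review earlier work. The results of Ref. [12], and the recent results of Komoto et al. [11] on maximal frequent trees, concern worst-case computation. The closest probabilistic result is that of Angel et al. [3]. They showed that the largest common *connected* subtree of two conditioned Galton–Watson trees, including uniform ordered trees, has order $\sqrt n$. Our patterns correspond instead to ordered topological minors, for which we know of no earlier bounds beyond the trivial orders $\sqrt n$ and $n$. Common subtrees have also been studied for leaf-labeled binary trees [2], [6] and for uniform attachment trees [4].

Several of our tools come from this literature. Section 3 uses the theorem of Dairyko et al. [7] that all binary patterns with the same number of leaves occur in equally many binary trees. Section 4 softens the Horton–Strahler number, the depth of the largest embedded complete binary tree. That number is asymptotic to $\log_4 n$ [5], so by itself it gives only the exponent $1/2$. Intersecting trees as sets of addresses is also the starting point of Ref. [4]. Section 5 adapts the multiscale strategy of Budzinski and Sénizergues [6] and the recursive splitting at random points used by Aldous [2].

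Section 2 defines the model. Section 3 treats large samples. Section 4 constructs large spurious patterns, which is our main result. Section 5 treats a fixed number of trees, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Wildcard Tree Patterns and Embeddings

All trees are finite, rooted and ordered, and $|T|$ is the number of vertices of $T$. We write $[T_1,\ldots,T_d]$ for the tree whose root has the subtrees $T_1,\ldots,T_d$, and $\bullet$ for the one-vertex tree. A vertex $v$ and its descendants form the *fringe subtree* $T[v]$, which is *proper* if $v$ is not the root. In a *binary* tree every vertex has zero or two children.

**Definition 1** ([12]) A *wildcard tree pattern*, or *pattern*, is a tree $\pi$ in which each edge is declared to be a wildcard edge or a variable. We always assume $|\pi|\ge2$. The pattern *matches* an edge-labeled tree $T$ if $T$ can be obtained as follows.

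- Each wildcard edge receives a label from a prescribed set.
- Each variable $[u,v]$, where $u$ is the parent of $v$, is replaced by a labeled tree with at least two vertices. The root of that tree is identified with $u$ and one of its leaves with $v$. The children of its root take the place of $v$ among the children of $u$.

The set of matched trees is $L_\Lambda(\pi)$. A pattern without wildcard edges is *variable-only*, and we identify it with its underlying tree.

Ignoring labels, we define two relations recursively. We write $[P_1,\ldots,P_d]\sqsubseteq[T_1,\ldots,T_e]$ if $P_j\preceq T_{i_j}$ for some $i_1<\cdots<i_d$ and all $j$. We write $P\preceq T$ if $P\sqsubseteq T[v]$ for some $v$. Thus $P\preceq T$ means that there is an *embedding*, an injection of vertices that preserves preorder and lowest common ancestors. For $\sqsubseteq$ it also preserves the root. An embedding can always be chosen to map leaves to leaves.

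**Lemma 1** If $\pi$ matches $T$, then $\pi\sqsubseteq T$. The converse holds if $\pi$ is variable-only.

*Proof.* Replacing variables preserves the root, the preorder and the lowest common ancestors of the original vertices.

Conversely, let $\varphi$ be a root-preserving embedding that maps leaves to leaves. For each internal vertex $u$ of $\pi$, divide the children of $\varphi(u)$ into consecutive groups, one for each child $v$ of $u$, so that the group of $v$ contains the child leading to $\varphi(v)$. Replace $[u,v]$ by the tree formed by $\varphi(u)$, this group and its descendants, with the proper descendants of $\varphi(v)$ deleted. The result is $T$. □

### 2.2 Random Data

Let $U_n$ be a uniformly random tree with $n$ vertices. Edge labels may be added by any rule, deterministic or random. The data $\mathcal D=(T_1,\ldots,T_m)$ are $m=m(n)$ independent copies of $U_n$. Let $supp_{\mathcal D}(\pi)$ be the fraction of them matched by $\pi$, and let $prob_n(\pi)=\Pr(\pi\text{ matches }U_n)$.

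A pattern $\pi$ is *$\sigma$-frequent* if $supp_{\mathcal D}(\pi)\ge\sigma$. It is *maximally $\sigma$-frequent* if, in addition, no $\sigma$-frequent $\pi'$ satisfies $L_\Lambda(\pi')\subsetneq L_\Lambda(\pi)$.

**Definition 2** $M_\sigma$ is the largest number of vertices of a $\sigma$-frequent pattern.

This maximum is attained by a maximally $\sigma$-frequent pattern. Indeed, there are finitely many frequent patterns, so each frequent $\pi$ has a maximally frequent $\pi'$ with $L_\Lambda(\pi')\subseteq L_\Lambda(\pi)$. Comparing the smallest trees in the two languages gives $|\pi'|\ge|\pi|$. By Lemma 1, $M_\sigma$ does not depend on the labels. For the same reason it is unchanged if the tags and keywords of Ref. [12] are allowed.

The abbreviation *w.h.p.* means with probability tending to 1 as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

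Let $G$ be the Galton–Watson tree in which a vertex has $d$ children with probability $2^{-d-1}$. Then $\Pr(G=T)=2^{-(2|T|-1)}$ and $\Pr(|G|=n)=\Theta(n^{-3/2})$.

The *contour* of $T$ is the walk of $2|T|-2$ steps that records the depth during a depth-first traversal. Let $h_n(k)$ be the probability that $U_n$ has height at least $k-1$. We use three known facts.

- **(F1)** The contour of $U_n$, with time divided by $2n$ and space by $\sqrt{2n}$, converges in distribution to the standard Brownian excursion [9].
- **(F2)** Consequently, for $x>0$ we have $h_n(\lceil x\sqrt n\rceil)\to\Phi(x)=\sum_{j\ge1}(4j^2x^2-2)e^{-j^2x^2}$. The function $\Phi$ decreases continuously and strictly from 1 to 0 [10].
- **(F3)** $h_n(k)\le Ce^{-ck^2/n}$ for all $n$ and $k$ [1].

The next lemma transfers estimates from $G$ to $U_n$.

**Lemma 2** There are absolute constants $c,C>0$ with the following property. Let $\mathcal A$ be a set of trees with $q=\Pr(G\in\mathcal A)>0$. With probability at least $1-Ce^{-cq^2n}$, the tree $U_n$ has at least $cq^2n$ pairwise disjoint proper fringe subtrees in $\mathcal A$.

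*Proof.* Let $code(T)$ be the word over $\{+,-\}$ consisting of the steps of the contour followed by one $-$. Proper fringe subtrees of $T$ equal to $V$ correspond to occurrences of the factor $+\,code(V)$ in $code(T)$.

First read a sequence of independent fair signs in stages. Each stage reads one sign. If that sign is $+$, the stage goes on to read a complete code, which is the code of an independent copy of $G$. A stage therefore finds a factor $+\,code(V)$ with $V\in\mathcal A$ with probability $q/2$. Its length $X$ satisfies $\mathbb E\min(X,t)\le C\sqrt t$.

All of the first $\lceil4/q\rceil$ stages fail with probability at most $e^{-2}$. By Markov's inequality, their total length exceeds $t$ with probability at most $C/(q\sqrt t)$. Hence, for some $t=\Theta(q^{-2})$, a block of $t$ signs contains a desired factor with probability at least $1/2$. By Hoeffding's inequality, $n$ signs contain at least $\lfloor n/t\rfloor/4$ disjoint such factors, except with probability $e^{-\lfloor n/t\rfloor/8}$.

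By the cycle lemma [8], a uniformly random rotation of $code(U_n)$ is uniform among words of length $2n-1$ with sum $-1$. It begins with any given $n$ signs with probability at most
$$\binom{n-1}{\lfloor (n-1)/2\rfloor}\Big/\binom{2n-1}{n}\le C2^{-n}.$$
So the same estimate holds for the rotated code, up to a constant factor.

No factor $+\,code(V)$ wraps around the end of $code(U_n)$. Such a factor never goes below its starting level, whereas the last step of a code reaches a new minimum. This proves the lemma for $n\ge t$. For $n<t$ it is vacuous when $C$ is large. □

## 3. Frequent Patterns of Many Random Trees

In this section, we identify the most probable pattern of each size and deduce upper bounds on $M_\sigma$. We use the classical bijection from trees with $n$ vertices to binary trees with $n$ leaves:
$$bin(\bullet)=\bullet,\qquad bin([T_1,\ldots,T_d])=[\,bin(T_1),\ bin([T_2,\ldots,T_d])\,].$$

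**Lemma 3** If $P\preceq T$, then $bin(P)\preceq bin(T)$.

*Proof.* We use induction on $|P|$, the case $P=\bullet$ being clear. Since $bin(T[v])$ is a fringe subtree of $bin(T)$, we may assume $P=[P_1,\ldots,P_d]\sqsubseteq[T_1,\ldots,T_e]=T$. For some $i$ we have $P_1\preceq T_i$ and $[P_2,\ldots,P_d]\sqsubseteq[T_{i+1},\ldots,T_e]$. By induction, $bin(P)\sqsubseteq bin([T_i,\ldots,T_e])$, which is a fringe subtree of $bin(T)$. □

**Lemma 4** Every pattern $\pi$ with $k$ vertices satisfies $prob_n(\pi)\le h_n(k)$. Equality holds for the variable-only path.

*Proof.* For a binary tree $B$, the number of binary trees $B'$ with $n$ leaves and $B\preceq B'$ depends only on $n$ and the number of leaves of $B$ [7]. We recall why. Let $z$ be the generating function of all binary trees, counted by leaves. For $B=[B_1,B_2]$, let $g,g_1,g_2$ count those containing $B,B_1,B_2$. Distinguishing whether a subtree of the root already contains $B$, we get
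$$g=2zg-g^2+(g_1-g)(g_2-g).$$
With $\Delta=1-2z$, this reads $1+\Delta/g=(1+\Delta/g_1)(1+\Delta/g_2)$. Hence $1+\Delta/g=(1+\Delta/z)^k$ whenever $B$ has $k$ leaves.

Let $Q$ be the path with $k$ vertices. By Lemmas 1 and 3,
$$prob_n(\pi)\le\Pr\big(bin(\pi)\preceq bin(U_n)\big)=\Pr\big(bin(Q)\preceq bin(U_n)\big).$$
The tree $bin(Q)$ is the left comb. It embeds in $bin(T)$ exactly when some downward path of $bin(T)$ has at least $k-1$ left edges. By induction, the maximum number of left edges on such a path is the height of $T$. So the last probability is $h_n(k)$. Lemma 1 gives $prob_n(Q)=h_n(k)$. □

**Theorem 1** Fix $\sigma\in(0,1]$.

1. There is a constant $K=K(\sigma)$ such that, for every $m=m(n)$, w.h.p. $M_\sigma\le K(\sqrt n+n/m)$.
2. If $m/\sqrt n\to\infty$, then $\sup_\pi|supp_{\mathcal D}(\pi)-prob_n(\pi)|\to0$ in probability.
3. If $m/\sqrt n\to\infty$ and $\sigma<1$, then $M_\sigma/\sqrt n\to x_\sigma=\Phi^{-1}(\sigma)$ in probability.

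*Proof.* (1) Let $k=\lceil K(\sqrt n+n/m)\rceil$. If $M_\sigma\ge k$, then deleting leaves and applying Lemma 1 gives a $\sigma$-frequent variable-only pattern with exactly $k$ vertices. A union bound over this pattern and the set of matched trees yields
$$\Pr(M_\sigma\ge k)\le4^k\,2^m\big(Ce^{-ck^2/n}\big)^{\sigma m}.$$
Since $mk^2/n\ge\max(Kk,K^2m)$, this is at most $e^{-k}$ when $K$ is large.

(2) Fix $\delta\in(0,1)$. By (1), Lemma 4 and (F3), there is $K$ such that w.h.p. all patterns with more than $K\sqrt n$ vertices have both frequency and matching probability below $\delta$. There are at most $8^{K\sqrt n}$ other patterns. By Hoeffding's inequality, one of them deviates by more than $\delta$ with probability at most $2\cdot8^{K\sqrt n}e^{-2\delta^2m}\to0$.

(3) If $x>x_\sigma$, every pattern with at least $x\sqrt n$ vertices has matching probability at most $\Phi(x)+o(1)$, and $\Phi(x)<\sigma$. If $0<x<x_\sigma$, the path with $\lceil x\sqrt n\rceil$ vertices has matching probability tending to $\Phi(x)>\sigma$. Now apply (2). □

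## 4. Construction of Large Spurious Patterns

### 4.1 Construction Algorithm

This section deals with the following problem.

**Large Common Ordered Tree Pattern**
**Input:** Trees $T_1,\ldots,T_m$ with $n\ge2$ vertices each.
**Problem:** Find a large variable-only pattern that matches all of them.

By Lemma 4, a random tree is unlikely to contain a complete binary tree with many more than $\sqrt n$ leaves. We show that it nevertheless contains *almost all* of a much larger one. Each data tree misses a different small part, and we delete all these parts.

We identify a binary tree with the set of addresses of its vertices in $\{0,1\}^*$. An intersection of binary trees is then a binary tree, and it embeds in each of them. Fix real numbers $p>0$ and $\rho>1$, and put $\lambda=1/(2\rho^p)$.

**Algorithm 1** GEN-COMMON

```
Input: trees T_1, ..., T_m;  Output: a variable-only pattern
for i := 1 to m do
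    apply EXTRACT to each subtree of the root of T_i
    let (Y_i, B_i) be a result with the smallest first component
return [ B_1 ∩ ... ∩ B_m ]
```

**Procedure 2** EXTRACT

```
Input: a tree T = [V_1, ..., V_d];  Output: a pair (Y(T), B(T))
if d = 0 then return (1, •)
compute (Y(V_j), B(V_j)) recursively for all j
return a pair with the smallest first component among
    ( Y(V_j), B(V_j) )                        for 1 ≤ j ≤ d,
    ( λ(Y(V_j) + Y(V_k)), [B(V_j), B(V_k)] )  for 1 ≤ j < k ≤ d
```

Only the two smallest values $Y(V_j)$ matter. With back pointers, the algorithm thus takes $O(mn)$ arithmetic operations. By induction, $B(T)$ is a binary tree, $B(T)\preceq T$, and
$$Y(T)=\sum_{x\text{ a leaf of }B(T)}\lambda^{|x|},\qquad 0<Y(T)\le Y(T[v])\le1\quad\text{for every }v.\tag{1}$$
So a small value of $Y(T)$ certifies that $B(T)$ has few shallow leaves.

**Example 1** For $\lambda=0.3$ we have $Y([\bullet,\bullet])=0.6$ and $Y([\bullet,[\bullet,\bullet]])=0.48$. These two trees have the same Horton–Strahler number, but $Y$ gives credit for the incomplete second level.

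### 4.2 Correctness and Analysis of the Construction Algorithm

**Definition 3** The pair $(p,\rho)$ is *admissible* if the plane region
$$\Omega_{p,\rho}=\{(u,v): u>1,\ v>1,\ u^p+v^p<2\rho^p\}$$
has area greater than 1.

Put $W(T)=Y(T)^{1/p}$. The following estimate is the key step.

**Lemma 5** If $(p,\rho)$ is admissible, there is $\alpha>0$ such that $\Pr(W(G)\le w)\ge\alpha w$ for all $w\in(0,1]$.

*Proof.* Write $F(w)=\Pr(W(G)\le w)$, $\Omega=\Omega_{p,\rho}$ and $\tau=2^{1/p}\rho$. Then $\Omega\subseteq(1,\tau)^2$. Choose $\alpha>0$ such that
$$\alpha\tau\le1,\qquad(1+\alpha\tau)^3<area(\Omega).$$
Suppose that the set $Z=\{w\in(0,1]:F(w)<\alpha w\}$ is nonempty, and let $w^*=\sup Z$. Since $F(t)=1$ for $t\ge1$, we have
$$F(t)\ge\alpha t\qquad\text{for }w^*<t\le\tau.\tag{2}$$

The value $W(G)$ is determined by the values of $W$ on the subtrees of the root, which are independent copies of $G$. Realize these values by the quantile transform from independent uniform variables $\xi_j\in(0,1)$. Thus the $j$th value is at most $t$ exactly when $\xi_j\le F(t)$. Fix $w\in Z$ and consider two events.

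Let $E_1$ be the event that some $\xi_j\le F(w)$. It implies $W(G)\le w$, and
$$\Pr(E_1)=1-\sum_{d\ge0}2^{-d-1}(1-F(w))^d=\frac{F(w)}{1+F(w)}.$$

Let $\Omega_w=\{(u,v)\in\Omega:u,v>w^*/w\}$. Let $E_2$ be the event that the root has at least two children and the two smallest $\xi_j$ are $\alpha wu<\alpha wv$ with $(u,v)\in\Omega_w$. By (2), the two corresponding subtrees have $W$-values at most $wu$ and $wv$. Hence $E_2$ implies
$$Y(G)\le\lambda w^p(u^p+v^p)<w^p.$$
Moreover $E_2$ is disjoint from $E_1$, because $\alpha wu>\alpha w>F(w)$.

The joint density of the two smallest $\xi_j$ at $y<z$ is
$$\sum_{d\ge2}2^{-d-1}d(d-1)(1-z)^{d-2}=\frac2{(1+z)^3}.$$
As $\Omega_w$ is symmetric, we obtain
$$\frac{(\alpha w)^2\,area(\Omega_w)}{(1+\alpha\tau)^3}\le\Pr(E_2)\le F(w)-\Pr(E_1)=\frac{F(w)^2}{1+F(w)}<(\alpha w)^2.$$
Let $w$ tend to $w^*$ within $Z$. Then $area(\Omega)\le(1+\alpha\tau)^3$, a contradiction. □

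**Theorem 2** The output of GEN-COMMON matches all input trees. If $(p,\rho)$ is a fixed admissible pair and $m\le n$, then on the random data $\mathcal D$ the output w.h.p. has at least
$$\frac14\left(\frac{\sqrt n}{(2m)^{1/p}\ln n}\right)^{1/\log_2\rho}$$
vertices.

*Proof.* The tree $P=B_1\cap\cdots\cap B_m$ embeds in a subtree of the root of each $T_i$. Thus $[P]\sqsubseteq T_i$, and Lemma 1 gives the first assertion.

Let $w=(\ln n)/\sqrt n$. Apply Lemma 2 to $\mathcal A=\{T:W(T)\le w\}$, for which $q\ge\alpha w$ by Lemma 5. Except with probability $Cm\,e^{-c\alpha^2\ln^2n}=o(1)$, every $T_i$ has a proper fringe subtree in $\mathcal A$. In that case $Y_i\le w^p$ for all $i$, by (1).

Let $L$ be the largest integer with $(\rho^Lw)^p\le1/(2m)$. The claimed bound is at most $2^{L-1}$, so we may assume $L\ge0$. An address of length $L$ that is missing from $B_i$ has a leaf of $B_i$ as a proper prefix. By (1), the fraction of missing addresses is
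$$\sum_{x\text{ a leaf of }B_i,\ |x|<L}2^{-|x|}\le\rho^{pL}Y_i\le\frac1{2m}.$$
Therefore at least half of the $2^L$ addresses of length $L$ belong to every $B_i$. □

It remains to choose the parameters. Small $p$ is suitable for few trees, and large $p$ for many trees.

**Theorem 3** Fix $\sigma\in(0,1]$.

1. If $m=n^{o(1)}$, then for every $\varepsilon>0$, w.h.p. $M_\sigma\ge M_1\ge n^{\ln2-\varepsilon}$.
2. If $m\le n^a$ with $0\le a<1/2$ fixed, then w.h.p. $M_\sigma\ge M_1\ge n^{1/2+(1-2a)^2/20}$. In that event, every $\sigma$-frequent pattern $\pi$ of maximum tree-size satisfies
$$prob_n(\pi)\le C\exp\big(-cn^{(1-2a)^2/10}\big).$$

*Proof.* (1) Let $\rho>\sqrt e$. As $p\to0$, the mean $((u^p+v^p)/2)^{1/p}$ tends to $\sqrt{uv}$. By Fatou's lemma,
$$\liminf_{p\to0}area(\Omega_{p,\rho})\ge area\{u,v>1:\ uv<\rho^2\}=1+\rho^2(\ln\rho^2-1)>1.$$
So $(p,\rho)$ is admissible for some $p>0$. Since $m^{1/p}=n^{o(1)}$, Theorem 2 gives the exponent $1/(2\log_2\rho)-o(1)$. As $\rho$ decreases to $\sqrt e$, the number $1/(2\log_2\rho)$ tends to $\ln2$.

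(2) Put
$$\delta=1-2a,\quad t=\delta/5,\quad D=1-t+\tfrac52t^2\in(0,1),\quad p=1/t,\quad\rho=2^D.$$
Then $\tau=2^{1/p}\rho=2^{1+5t^2/2}$. Let $\kappa=\int_0^1(1-x^p)^{1/p}dx$. The part of $(0,\tau)^2$ where $u^p+v^p\ge\tau^p$ has area $\tau^2(1-\kappa)$. Hence
$$area(\Omega_{p,\rho})\ge(\tau-1)^2-\tau^2(1-\kappa)=1+\tau(\tau\kappa-2).$$
By Jensen's inequality,
$$\ln\kappa\ge t\int_0^1\ln(1-x^p)\,dx=-t\sum_{j\ge1}\frac1{j(pj+1)}\ge-\zeta(2)\,t^2.$$
Since $\zeta(2)<1.65<\frac52\ln2$, we have $\tau\kappa>2$. Thus $(p,\rho)$ is admissible.

Up to a polylogarithmic factor, Theorem 2 gives the exponent
$$\frac{1/2-at}{D}=\frac12+\frac{\delta t-\frac52t^2}{2D}=\frac12+\frac{\delta^2}{20D}>\frac12+\frac{\delta^2}{20}.$$
The last assertion follows from Lemma 4 and (F3). □

Taking $\sigma=1$, we see that for $m\le n^a$ with $a<1/2$, the supremum in Theorem 1(2) tends to 1 in probability. So the exponent $1/2$ in the sample size of Theorem 1 is optimal.

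## 5. Frequent Patterns of a Fixed Number of Random Trees

### 5.1 A Polynomially Sublinear Upper Bound

Theorem 1 says nothing when $m$ is fixed. Following the strategy of Ref. [6], we show that a nearly linear common pattern would force two independent trees to resemble each other at too many scales.

**Theorem 4** There is $\varepsilon_0>0$ with the following property. For two independent copies $T,T'$ of $U_n$, the probability that some tree with at least $n^{1-\varepsilon_0}$ vertices embeds in both is $O(n^{-3})$. Consequently, for fixed $\sigma$ and any $m$ with $\sigma m>1$, w.h.p. $M_\sigma<n^{1-\varepsilon_0}$.

*Proof.* Let $R$ be a large integer constant, and put $\varepsilon_0=1/(1000R^2\ln R)$. Define $J$ by $R^{J+1}<n^{1-\varepsilon_0}\le R^{J+2}$.

Suppose that $P$ embeds in both trees and $|P|\ge n^{1-\varepsilon_0}$. Let $v_0,\ldots,v_{R^{J+1}}$ be its first vertices in preorder. Let $S,S'$ be the two contours, and let $a_i,a_i'$ be the first visiting times of the images of $v_i$. Both sequences are strictly increasing.

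The minimum of $S$ on $[a_i,a_j]$ is the depth of the image of the lowest common ancestor of $v_i$ and $v_j$. For $i<j<k$, the ancestors belonging to $(i,j)$ and $(j,k)$ both lie on the path from the root to $v_j$, so their order is determined by $P$. Thus
$$\operatorname{sign}\Big(\min_{[a_i,a_j]}S-\min_{[a_j,a_k]}S\Big)=\operatorname{sign}\Big(\min_{[a'_i,a'_j]}S'-\min_{[a'_j,a'_k]}S'\Big).\tag{3}$$

*Step 1: many scales are regular.* Divide the index interval $[0,R^{J+1}]$ repeatedly into $R$ equal parts, obtaining *blocks* of levels $0,\ldots,J$. A block of level less than $J$ gives, in each contour, a time interval $[A,B]$ with division points $A=d_0<\cdots<d_R=B$. Here $\ell=(B-A)/R\ge R$. Call the block *regular* if, in both contours,
$$|d_t-A-t\ell|\le\ell/20\quad\text{for all }t.$$

Put $\theta_t=(d_t-d_{t-1})/(B-A)$, and define $\theta'_t$ likewise from $S'$. The *defect* of the block is
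$$-\frac1R\sum_t\ln(R\theta_t)-\frac1R\sum_t\ln(R\theta'_t).$$
It is a sum of two Kullback–Leibler divergences, so it is nonnegative. By Pinsker's inequality, it is at least $1/(200R^2)$ for an irregular block.

Choose a nested chain of blocks of levels $0,\ldots,J$ uniformly at random. The logarithms telescope, so the expected total defect is at most
$$2\ln(2n/R^{J+1})\le2\varepsilon_0\ln n+O(1).$$
Some chain therefore has at most $0.4\log_Rn+O(1)$ irregular blocks. For large $n$ it has at least $J/2$ regular blocks. Fix such a chain.

*Step 2: regular blocks give tests.* Say that a linearly interpolated walk *falls* at $(x,l)$ if its minimum on $[x+0.1l,\,x+0.9l]$ is below its minimum on $[x-1.1l,\,x+0.1l]$. Say that it *rises* if the condition reflected about $x$ holds. Both events depend only on the increments in the *window* $[x-1.1l,\,x+1.1l]$. By Donsker's theorem, there is an absolute constant $c_0>0$ such that, for a simple random walk and all large $l$, each has probability at least $c_0$.

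For a regular block of the chain, do the following in each contour. Let $h$ be the power of two with $h\le\ell/100<2h$. Round $A$ down and $B$ up to multiples $\hat A,\hat B$ of $h$. Put $l=(\hat B-\hat A)/R$ and $x_t=\hat A+tl$. Then $|d_t-x_t|\le0.1l$.

If $S$ falls at $(x_t,l)$, its minimum on $[d_t,d_{t+1}]$ is below its minimum on $[d_{t-1},d_t]$. A rise gives the opposite inequality. So by (3), the two contours pass the following *test* for $0<t<R$:

> It is not the case that $S$ falls at $(x_t,l)$ and $S'$ rises at $(x'_t,l')$.

Suppose that the chain continues into the $u$th part of the block. Retain the tests with $3\mid t$, $2\le t\le R-2$ and $|t-u|\ge3$. There are at least $R/4$ of them. Their windows are at least $0.8l$ apart. The window of test $t$ lies in $(d_{t-2},d_{t+2})$, hence inside the block and outside its $u$th part.

Over the whole chain we obtain a list of at least $RJ/8$ passed tests, and no step of either walk meets two of their windows.

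*Step 3: there are few possible lists.* A list is determined by the following data.

- An integer time in the last block of the chain, in each contour. There are at most $(2n)^2$ choices.
- The set of regular levels. There are at most $2^J$ choices.
- In each contour, the nonincreasing sequence of integers $\log_2h\in[0,\log_2n]$. There are at most $2^Jn$ choices per contour.
- For each regular level, the number $u$ and the four rounded endpoints. Given the preceding data, there are at most $R(200R+2)^4$ choices per level.

For large $R$, the number of lists is at most $4n^4R^{6J}\le4n^{10}$.

Two independent simple random walks pass a fixed list with probability at most $(1-c_0^2)^{RJ/8}$. Since $J\ge\frac12\log_Rn$ for large $n$, this is at most $n^{-16}$ when $R$ is large enough. Conditioning both walks to be contours multiplies probabilities by $O(n^3)$. A union bound gives $O(n^{-3})$.

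The last assertion follows from a union bound over pairs of trees when $m\le n$, and from Theorem 1(1) when $m>n$. □

### 5.2 Existence of the Growth Exponent

Mark $N$ independent uniform vertices of $U_n$. Call the marking *generic* if no mark equals or is an ancestor of another, and no vertex has marks in the subtrees of three different children. In this case the marks and their lowest common ancestors form a binary tree $Q$ with $N$ leaves. Let $V_j$ be the largest fringe subtree containing the $j$th mark from the left and no other mark. Replacing the leaves of $Q$ by $V_1,\ldots,V_N$ gives a tree that embeds in $U_n$.

**Lemma 6** There is an absolute constant $\gamma>0$ such that the following hold for every sufficiently large $N$ and all $n\ge n_0(N)$.

1. The marking is generic with probability at least $1/2$.
2. Given genericity, $Q$ is uniform and independent of $(V_1,\ldots,V_N)$. Given also their sizes, the $V_j$ are independent uniform trees.
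3. Given genericity, $\Pr(|V_j|\ge n/(8N))\ge\gamma$ for each $j$.

*Proof.* (1) The vertex with preorder index $i\ge0$ is first visited at time $2i$ minus its depth. By (F1), the rescaled visiting times of the marks converge to independent uniform times, independent of the limiting excursion. Consider the $N-1$ minima of the contour between consecutive marks. If the marking is not generic, one of them is attained at an endpoint, or two of them are equal. Both events have probability zero in the limit. So the probability of genericity tends to 1.

(2) Cut off the two marked subtrees below the lowest common ancestor of all marks, leaving two distinguished leaves in their place. Repeat inside each subtree that has more than one mark. This yields $N-1$ trees with two distinguished sibling leaves each, and the trees $V_1,\ldots,V_N$ with one mark each. Their sizes sum to $n+2N-2$.

Conversely, any such list of pieces can be glued according to any $Q$, and gives a unique generic marked tree. Given genericity, the marked tree is uniform. This proves (2), and also shows that the $V_j$ are exchangeable.

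(3) Let $s=\lceil n/(8N)\rceil$. Apply Lemma 2 to the trees with size in $[s,2s)$, for which $q\ge c/\sqrt s$. For large $N$, with probability at least $1/2$, disjoint fringe subtrees of such sizes cover at least $cn$ vertices. Then a given mark falls in one of them with probability at least $c$. The other marks miss that subtree with probability at least $1-2sN/n\ge1/2$. So, given genericity, the expected fraction of indices $j$ with $|V_j|\ge s$ is at least $c/4-o(1)$. Exchangeability finishes the proof. □

**Theorem 5** For each integer $r\ge2$ there is a constant $\beta_r\in[\ln2,\,1-\varepsilon_0]$ with the following property. For fixed $m$ and $\sigma$ with $\lceil\sigma m\rceil=r$,
$$\frac{\ln M_\sigma}{\ln n}\to\beta_r\quad\text{in probability}.$$

*Proof.* Take $r$ independent uniform binary trees with $N$ leaves. Let $f(N)$ be the expected maximum number of leaves of a binary tree that embeds in all of them. Define
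$$\beta_r=\limsup_{N\to\infty}\frac{\ln f(N)}{\ln N}.$$
By Lemmas 1 and 3 and Markov's inequality, for every $\varepsilon>0$,
$$\Pr(M_\sigma\ge n^{\beta_r+\varepsilon})\le2^mf(n)\,n^{-\beta_r-\varepsilon}\to0.$$
In particular $\beta_r\ge\ln2$, by Theorem 3.

For the lower bound, fix $\varepsilon>0$. Choose $N$ large enough for Lemma 6 and such that $\mu=(\gamma/2)^rf(N)$ satisfies
$$\mu\ge2,\qquad\frac{\ln\mu}{\ln(8N)}>\beta_r-\varepsilon.$$

We define a branching process. An individual is an $r$-tuple of trees that are independent and uniform given their sizes. To produce its children, mark $N$ vertices in each tree. If some marking is not generic, there are no children. Otherwise, choose a binary tree with the most leaves that embeds in all of $Q_1,\ldots,Q_r$, together with embeddings mapping leaves to leaves. Make this choice as a function of $Q_1,\ldots,Q_r$ alone. Each leaf selects one piece $V_j$ from each tree. The selected $r$-tuple is a child if every piece has at least a fraction $1/(8N)$ of the vertices of its tree.

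An individual has at most $N$ children. If its trees have at least $n_0$ vertices, the mean number is at least $\mu$, by Lemma 6. Delete children independently, with a probability depending on the sizes of the parent's trees, so that the mean is exactly $\mu$. The children are selected using only the $Q_i$ and the sizes of the pieces. Hence, given this information, all trees of the next generation are again independent and uniform.

Start from one individual whose trees have at least $s=\lceil n/\ln n\rceil$ vertices. Run the process for $g=\lfloor\log_{8N}(s/n_0)\rfloor$ generations, and let $Z_j$ be the size of generation $j$. Then
$$\mathbb EZ_j=\mu^j,\qquad\mathbb EZ_{j+1}^2\le\mu^2\,\mathbb EZ_j^2+N^2\mu^j.$$
It follows that $\mathbb EZ_g^2\le(1+N^2)\mu^{2g}$. By the Paley–Zygmund inequality,
$$\Pr(Z_g\ge\mu^g/2)\ge\frac1{4(1+N^2)}.\tag{4}$$
Substituting the chosen binary trees into one another gives a binary tree with at least $Z_g$ leaves that embeds in all $r$ initial trees. For large $n$ we have $\mu^g/2\ge n^{\beta_r-\varepsilon}$.

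It remains to amplify (4). In each of $T_1,\ldots,T_r$, consider the maximal fringe subtrees with fewer than $2s$ vertices. Given their sizes and the rest of the tree, they are independent and uniform. By Lemma 2, w.h.p. each $T_i$ has at least $c\ln n$ disjoint fringe subtrees with size in $[s,2s)$. These lie in distinct maximal ones. We can therefore start $\lfloor c\ln n\rfloor$ conditionally independent processes, and w.h.p. one of them has $Z_g\ge\mu^g/2$.

The resulting binary tree $B$ embeds in a proper fringe subtree of each of $T_1,\ldots,T_r$. So $[B]$ is $\sigma$-frequent, and w.h.p. $M_\sigma\ge n^{\beta_r-\varepsilon}$. Finally, Theorem 4 gives $\beta_r\le1-\varepsilon_0$. □

## 6. Conclusions

We have studied maximally frequent wildcard tree patterns of independent uniformly random trees with $n$ vertices. The number of trees needed for all frequencies to be reliable is $n^{1/2+o(1)}$. With polynomially fewer trees, the patterns of maximum tree-size are polynomially larger than $\sqrt n$, and they almost never match a new tree. For any fixed number $r\ge2$ of trees, the largest common pattern has a growth exponent in $[\ln2,1)$.

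The values of $\beta_r$ remain open, and we do not claim that $\ln2$ is their limit as $r\to\infty$. Also open are the exact exponent for $m=n^a$ with $0<a<1/2$, and the finer behavior when $m=n^{1/2-o(1)}$.
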